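# A SHORT PROOF OF THE SMOOTHNESS OF CONVEX ENVELOPES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $E:\mathbf R^n\to(-\infty,\infty]$ be proper, lower semicontinuous and of superlinear growth. Griewank and Rabier proved that if $E$ is $C^{1,\alpha}$, $0<\alpha\le 1$, near each point where it has a subgradient, then its convex envelope is locally $C^{1,\alpha}$. We prove this on the whole interior of the domain of the envelope by adding four inequalities at one contact point. We also give a short proof of their $C^1$ theorem, which applies outside a singular set when $E$ and the boundary of its domain are differentiable at such points.

## 1. INTRODUCTION

The largest convex minorant $\operatorname{conv}E$ of a function $E$ inherits some of the smoothness of $E$. The basic results are due to Griewank and Rabier [7], and concern lower semicontinuous functions of superlinear growth which may take the value $\infty$. Their Theorem 3.2 gives $C^1$ regularity away from a set determined by the boundary of the domain. Their Theorem 4.2 gives local $C^{1,\alpha}$ regularity when $E$ has this regularity near every point at which it admits a subgradient. We give new proofs of both theorems, with no added hypothesis.

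The subject has been revisited several times. Benoist and Hiriart-Urruty [4] described the subdifferential of the envelope. Kirchheim and Kristensen [8] showed that it is enough for $E$ to tend to infinity. Their argument, the shortest known to us for the local Hölder estimate, is reproduced in [6, Theorem 2.3] and adapted in [1]. Cappello [5] recently gave a proof based on balls contained in the epigraph.

The proofs in [7], [8] and [6] follow one plan. Carathéodory's theorem expresses $(\operatorname{conv}E)(x)$ through convex combinations of boundedly many values of $E$. A point of largest weight is confined to a compact set and then moved, which gives a one-sided Taylor estimate for the envelope. A further argument converts this into an estimate for the gradient. The proof in [5] also starts from convex combinations. A quicker way to the one-sided estimate exists when $E$ is finite and its second differences obey one global bound [2, Theorem 2.3], but that is not assumed in [7].

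Our proof of the Hölder estimate needs none of these steps. We take subgradients $p$ and $q$ of the envelope at two points, and one point $z$ where a hyperplane of slope $(p+q)/2$ supports $E$. The sum of four subgradient inequalities bounds $p-q$ directly by a second difference of $E$ at $z$. It only remains to keep $z$ from escaping, which the growth of $E$ does. There are no convex combinations to construct, and the dimension does not enter the constant.

The idea has two precedents. The closest is the proof by Oberman and Silvestre [9, Theorem 5.1] of interior regularity for the convex envelope of data on a sphere. They subtract the mean of two supporting planes and study the data near a minimum point. The other is the classical duality between smoothness and uniform convexity (see [3]): Lemma 4.1 below is its elementary half, written at one contact point of a nonconvex function. What we contribute is the reduction of the local theorems of [7] to this device.

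The standing hypotheses and a compactness lemma are in §2. Differentiability is treated in §3 and Hölder continuity in §4; these two sections are independent. At the end of §4 we show that the method also works under the weaker growth condition of [8]. We use only textbook facts about convexity, for which we refer to Rockafellar [10].

## 2. PRELIMINARIES

Let $|\cdot|$ be the Euclidean norm. As in [7], we assume that $E:\mathbf R^n\to(-\infty,\infty]$ satisfies

$$\operatorname{dom}(E)=\{\xi:\ E(\xi)<\infty\}\neq\emptyset, \tag{2.1}$$

$$E\text{ is lower semicontinuous}, \tag{2.2}$$

$$E(\xi)/|\xi|\to\infty\quad\text{as }|\xi|\to\infty. \tag{2.3}$$

Put
$$F=\operatorname{conv}E,\qquad \mathbf D=\operatorname{int}(\operatorname{dom}(E)),\qquad \Omega=\operatorname{int}(\operatorname{dom}(F)).$$
Since $E$ is bounded below, $F$ is a proper convex function. Since $F\le E$, the open convex set $\Omega$ contains $\mathbf D$, and hence $\operatorname{conv}\mathbf D$.

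For a function $u$, convex or not, and $x\in\operatorname{dom}(u)$, we write $g\in\partial u(x)$ if $u(\xi)\ge u(x)+g\cdot(\xi-x)$ for all $\xi\in\mathbf R^n$. We need two properties that $F$ shares with every proper convex function.

**(A)** $F$ is locally Lipschitz on $\Omega$, and $\partial F(x)\ne\emptyset$ for $x\in\Omega$ [10, Theorems 10.4 and 23.4].

**(B)** $F$ is differentiable at $x\in\Omega$ if and only if $\partial F(x)$ has a single element, which is then $\nabla F(x)$. The gradient is continuous on the set where it exists [10, Theorems 25.1 and 25.5].

For $g\in\mathbf R^n$, let $Z(g)$ be the set of minimizers of $\xi\mapsto E(\xi)-g\cdot\xi$. Thus $z\in Z(g)$ means $g\in\partial E(z)$, and the union of all the sets $Z(g)$ is
$$\operatorname{dom}(E)^*=\{z\in\operatorname{dom}(E):\ \partial E(z)\neq\emptyset\}.$$

The definition of the envelope enters through two inequalities, valid for all $\xi\in\mathbf R^n$:

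$$E(\xi)\ge F(x)+p\cdot(\xi-x)\qquad\text{if }p\in\partial F(x), \tag{2.4}$$

$$F(\xi)\ge E(z)+g\cdot(\xi-z)\qquad\text{if }z\in Z(g). \tag{2.5}$$

The first holds because $E\ge F$. The second holds because its right side is an affine minorant of $E$.

**Lemma 2.1.** *Each $Z(g)$ is nonempty. If $g_k\to g$ and $z_k\in Z(g_k)$, then a subsequence of $(z_k)$ converges to a point of $Z(g)$. In particular, $Z(g)$ is compact.*

*Proof.* The function $E(\xi)-g\cdot\xi$ is proper and lower semicontinuous and tends to infinity with $|\xi|$, so it has a minimizer. Next,
$$E(z_k)\le E(\xi)+g_k\cdot(z_k-\xi)\qquad\text{for all }\xi. \tag{2.6}$$
With one fixed $\xi\in\operatorname{dom}(E)$, this and (2.3) show that $(z_k)$ is bounded. If $z$ is a cluster point, (2.2) and (2.6) give $E(z)\le E(\xi)+g\cdot(z-\xi)$ for all $\xi$, that is, $z\in Z(g)$. $\square$

## 3. CONTINUOUS DIFFERENTIABILITY

Let $M$ be the set of boundary points of $\operatorname{dom}(E)$ that belong to $\operatorname{dom}(E)$. In this section we assume that

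$$M\text{ is a differentiable }(n-1)\text{-manifold near each point of }M\cap\operatorname{dom}(E)^*, \tag{3.1}$$

$$E\text{ is differentiable at each point of }\operatorname{dom}(E)^*. \tag{3.2}$$

At $z\in M$, condition (3.2) means that $E$ agrees on $\operatorname{dom}(E)$ with a real-valued function differentiable at $z$, whose gradient we denote by $\nabla E(z)$.

For $z\in M\cap\operatorname{dom}(E)^*$, let $\nu(z)$ be a unit normal to $M$. The *singular set* $S(E)$ of [7] is the union of the sets $\operatorname{conv}\{z_1,\dots,z_m\}$, over all finite families in $M\cap\operatorname{dom}(E)^*$ such that
$$\nu(z_i)=\pm\nu(z_j),\qquad \nu(z_i)\cdot(z_i-z_j)=0\qquad(1\le i,j\le m).$$

If $p\in\partial E(z)$, then $z$ minimizes $E(\xi)-p\cdot\xi$. So $p-\nabla E(z)$ vanishes when $z\in\mathbf D$, and is normal to $M$ when $z\in M$. Consequently,

$$p,q\in\partial E(z),\ \ p\ne q\quad\Longrightarrow\quad z\in M\ \text{ and }\ \nu(z)=\pm\frac{p-q}{|p-q|}. \tag{3.3}$$

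**Theorem 3.1** ([7, Theorem 3.2]). *Assume (2.1)–(2.3), (3.1) and (3.2). Then $F$ is differentiable at every point of $\Omega\setminus S(E)$, and is $C^1$ on every open subset of $\operatorname{dom}(F)$ disjoint from $S(E)$.*

*Proof.* Suppose that $x\in\Omega$ and that $\partial F(x)$ contains two distinct vectors $p$ and $q$. By (A) and (B), it suffices to show that $x\in S(E)$. Set $g=(p+q)/2$, which also lies in $\partial F(x)$.

Let $z\in Z(g)$. By (2.5), $E(z)\le F(x)+g\cdot(z-x)$. The right side is the mean of
$$F(x)+p\cdot(z-x)\quad\text{and}\quad F(x)+q\cdot(z-x),$$
and by (2.4) neither number exceeds $E(z)$. Hence both equal $E(z)$. It follows that $(p-q)\cdot(z-x)=0$ and, by (2.4) again, that $p,q\in\partial E(z)$. In view of (3.3), the set $Z(g)$ lies in $M\cap\operatorname{dom}(E)^*$ and in a single hyperplane orthogonal to all the normals $\nu(z)$, $z\in Z(g)$. Therefore $\operatorname{conv}Z(g)\subset S(E)$.

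That $x\in\operatorname{conv}Z(g)$ follows by the standard tilting argument. Given $v\in\mathbf R^n$, choose $z_k\in Z(g+v/k)$. By (2.5) and then (2.4),
$$F(x)\ge E(z_k)+(g+v/k)\cdot(x-z_k)\ge F(x)+v\cdot(x-z_k)/k.$$
Thus $v\cdot z_k\ge v\cdot x$, and Lemma 2.1 yields $z\in Z(g)$ with $v\cdot z\ge v\cdot x$. So no hyperplane strictly separates $x$ from $\operatorname{conv}Z(g)$. This set is compact, being the convex hull of a compact set [10, Theorem 17.2], and hence contains $x$. $\square$

*Remark 3.1.* Hypothesis (3.2) was used only to obtain (3.3). The proof therefore covers the variant in [7, Remark 3.2] as well.

## 4. HÖLDER CONTINUITY OF THE GRADIENT

Fix $0<\alpha\le1$. In place of (3.1) and (3.2), we now assume:

**(H)** *Each point of $\operatorname{dom}(E)^*$ is the center of an open ball $B$ on which $E$ is finite and differentiable, with $|\nabla E(\xi)-\nabla E(\xi')|\le C|\xi-\xi'|^\alpha$ for $\xi,\xi'\in B$. The constant $C$ may depend on the ball.*

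This is the conjunction of conditions (4.1) and (4.2) of [7]. For $z\in\operatorname{dom}(E)$, write
$$\Delta_hE(z)=E(z+h)+E(z-h)-2E(z).$$
If $z+h$ and $z-h$ lie in a ball $B$ as in (H), then, since $2^\alpha\le1+\alpha$,

$$\Delta_hE(z)=\int_0^1[\nabla E(z+\tau h)-\nabla E(z-\tau h)]\cdot h\,d\tau\le C|h|^{1+\alpha}. \tag{4.1}$$

The following lower bound requires no smoothness.

**Lemma 4.1.** *Let $p\in\partial F(x)$, $q\in\partial F(y)$ and $z\in Z\big((p+q)/2\big)$. Then, for every $h\in\mathbf R^n$,*
$$\Delta_hE(z)\ \ge\ (p-q)\cdot\Big(h-\frac{x-y}{2}\Big).$$

*Proof.* With $g=(p+q)/2$, add the following instances of (2.4) and (2.5):
$$
\begin{aligned}
E(z+h)&\ge F(x)+p\cdot(z+h-x), &\qquad F(x)&\ge E(z)+g\cdot(x-z),\\
E(z-h)&\ge F(y)+q\cdot(z-h-y), &\qquad F(y)&\ge E(z)+g\cdot(y-z).\qquad\square
\end{aligned}
$$

The main theorem follows at once.

**Theorem 4.1** ([7, Theorem 4.2]). *Assume (2.1)–(2.3) and (H). Then $F$ is locally of class $C^{1,\alpha}$ on $\Omega$, and in particular on $\operatorname{conv}\mathbf D$.*

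*Proof.* Let $x\in\Omega$ and $p,q\in\partial F(x)$, and pick $z\in Z((p+q)/2)$. Lemma 4.1 with $y=x$, together with (4.1), gives $(p-q)\cdot h\le C|h|^{1+\alpha}$ for all small $h$. Hence $p=q$, and $F\in C^1(\Omega)$ by (A) and (B).

Suppose that $\nabla F$ is not $\alpha$-Hölder on any neighborhood of some $x_0\in\Omega$. Then there are $x_k,y_k\to x_0$ such that $p_k=\nabla F(x_k)$ and $q_k=\nabla F(y_k)$ satisfy
$$|p_k-q_k|>k\,|x_k-y_k|^\alpha. \tag{4.2}$$
Pick $z_k\in Z((p_k+q_k)/2)$. The slopes converge to $\nabla F(x_0)$, so by Lemma 2.1 we may assume that $z_k\to z\in\operatorname{dom}(E)^*$. Let $B$ and $C$ be given by (H) at $z$.

Let $h_k$ have the direction of $p_k-q_k$ and the length $|x_k-y_k|>0$. For large $k$, both $z_k+h_k$ and $z_k-h_k$ lie in $B$. Lemma 4.1 and (4.1) then give
$$\tfrac12|p_k-q_k|\,|h_k|\le\Delta_{h_k}E(z_k)\le C|h_k|^{1+\alpha}.$$
Thus $|p_k-q_k|\le2C|x_k-y_k|^\alpha$, which contradicts (4.2). $\square$

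*Remark 4.1.* Suppose that one constant $C$ serves for all the balls in (H). Replacing the factor $k$ in (4.2) by $2C$, the same proof shows that $\nabla F$ has Hölder constant at most $2C$ on a neighborhood of each point of $\Omega$. The corresponding constant in [7, (4.20)] is $[2(n+1)]^{1+\alpha}C$. We do not claim that $2C$ is optimal: for $\alpha=1$ and $E\in C^{1,1}(\mathbf R^n)$, the constant $C$ itself works [2, Theorem 2.3].

This completes the proofs of the two theorems of [7]. We close by showing that the method does not depend on superlinear growth: it suffices to shrink the mean slope slightly. For finite-valued $E$, the next statement is the Hölder part of the theorem of Kirchheim and Kristensen [8].

**Theorem 4.2.** *Assume (2.1), (2.2) and (H), and suppose that $E(\xi)\to\infty$ as $|\xi|\to\infty$. Then $F$ is locally of class $C^{1,\alpha}$ on $\Omega$.*

*Proof.* The function $E$ is still bounded below, so we may assume $E\ge0$. Properties (A) and (B) and inequalities (2.4) and (2.5) remain valid.

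Let $x,y\in\Omega$, $p\in\partial F(x)$ and $q\in\partial F(y)$, with $p\ne q$. Let $s>0$ satisfy $s\ge|x-y|$, and set
$$t=s|p-q|,\qquad m=F(x)+\tfrac12,\qquad g=\frac{p+q}{2(1+t)},$$
$$a(\xi)=\tfrac12\big[F(x)+p\cdot(\xi-x)+F(y)+q\cdot(\xi-y)\big].$$
By (2.4), $a\le E$. Hence $(1+t)E-a\ge tE$ tends to infinity and has a minimizer $z$, which lies in $Z(g)$. Also,
$$2(F-a)(x)=F(x)-F(y)-q\cdot(x-y)\le(p-q)\cdot(x-y)\le t.$$
Multiplying (2.5) at $\xi=x$ by $1+t$, we obtain
$$tE(z)+(E-a)(z)\le tF(x)+(F-a)(x)\le mt.$$
Both terms on the left are nonnegative, so $E(z)\le m$ and $(E-a)(z)\le mt$. Let $h$ have the direction of $p-q$ and the length $(2m+1)s$. By (2.4),
$$\Delta_hE(z)\ge(p-q)\cdot h-2(E-a)(z)\ge(2m+1)t-2mt=s|p-q|. \tag{4.3}$$

If the theorem fails, there are data $x_k,y_k,p_k,q_k,s_k$ as above with
$$x_k,y_k\to x_0\in\Omega,\qquad s_k\to0,\qquad |p_k-q_k|/s_k^\alpha\to\infty.$$
Indeed, if $F$ is not differentiable at some $x_0\in\Omega$, take $x_k=y_k=x_0$, two fixed distinct subgradients, and $s_k=1/k$. Otherwise, take points as in (4.2) and $s_k=|x_k-y_k|$.

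By (A), the corresponding $m_k$ and $g_k$ are bounded. So are the $z_k$, because $E(z_k)\le m_k$. Along a subsequence, $(g_k)$ and $(z_k)$ converge, and passing to the limit in (2.6) shows that $\lim z_k\in\operatorname{dom}(E)^*$. Since $h_k\to0$, inequalities (4.1) and (4.3) give
$$|p_k-q_k|\le C(2m_k+1)^{1+\alpha}s_k^\alpha$$
for large $k$, a contradiction. $\square$

## REFERENCES

1. D. Azagra, *Locally $C^{1,1}$ convex extensions of 1-jets*, Rev. Mat. Iberoam. **38** (2022), 131–174.
2. D. Azagra, E. Le Gruyer and C. Mudarra, *Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces*, J. Funct. Anal. **274** (2018), 3003–3032.
3. D. Azé and J.-P. Penot, *Uniformly convex and uniformly smooth convex functions*, Ann. Fac. Sci. Toulouse Math. (6) **4** (1995), 705–730.
4. J. Benoist and J.-B. Hiriart-Urruty, *What is the subdifferential of the closed convex hull of a function?*, SIAM J. Math. Anal. **27** (1996), 1661–1679.
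5. A. Cappello, *An approximate inner ball condition characterizing $C^{1,\alpha}$ convex bodies*, arXiv:2610.36238 (2026).
6. A. Fathi and M. Zavidovique, *Ilmanen's lemma on insertion of $C^{1,1}$ functions*, Rend. Semin. Mat. Univ. Padova **124** (2010), 203–219.
7. A. Griewank and P. J. Rabier, *On the smoothness of convex envelopes*, Trans. Amer. Math. Soc. **322** (1990), 691–709.
8. B. Kirchheim and J. Kristensen, *Differentiability of convex envelopes*, C. R. Acad. Sci. Paris Sér. I Math. **333** (2001), 725–728.
9. A. M. Oberman and L. Silvestre, *The Dirichlet problem for the convex envelope*, Trans. Amer. Math. Soc. **363** (2011), 5871–5886.
10. R. T. Rockafellar, *Convex analysis*, Princeton Univ. Press, Princeton, N.J., 1970.
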